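\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\cp}{\mathord{\sim}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\wDBL}{DBL$_\ast$}

\title{Deterministic Bayesian Logic over measurable spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic Bayesian Logic (DBL) has a freely nested conditional and a
symmetric relation of logical independence. Its weak form \wDBL{} replaces
symmetry by invariance under negation of the condition. We extend every
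measurable space to a measurable space whose whole $\sigma$-field is a model of
\wDBL{} and is generated by a subfield that is a model of DBL. The extension
does not depend on a probability. Every countably additive probability on the
initial space lifts to a countably additive probability such that
$P(A)P((B|A))=P(A\cap B)$ for all measurable $A,B$. Apart from degenerate cases,
symmetry cannot hold on the whole $\sigma$-field: a $\sigma$-complete model of
DBL has at most four elements. For an arbitrary Boolean algebra, we also
determine which relations can become the logical independence of a DBL
extension, and which finitely additive probabilities then extend. The criterion
carries over to measurable spaces when each nontrivial event is required to be
independent of only finitely many events.
\end{abstract}

\section{Introduction}

A conditional probability $\pi(B|A)$ is written as if it were the probability of
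an event $(B|A)$. Two constructions are needed to make this reading literal.
\begin{enumerate}
\item The algebra of events must be enlarged, without using any probability,
until it is closed under a conditional operator.
\item Each probability on the initial events must be lifted to a probability $P$
such that
\begin{equation}\label{eq:intro}
P(A)\,P\bigl((B|A)\bigr)=P(A\cap B)
\end{equation}
for all events, including those that already contain conditionals.
\end{enumerate}
What can be achieved depends on the laws imposed on the operator, and on whether
countable unions are allowed. This paper treats the laws of Dambreville's
Deterministic Bayesian Logic~\cite{DBL}.

\paragraph{Lewis triviality.}
Lewis~\cite{Lewis} showed that, outside degenerate cases, a fixed operator cannot
satisfy (\ref{eq:intro}) for a class of probabilities closed under conditioning.
The algebra must therefore really be enlarged, and only some probabilities on the
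larger algebra will satisfy~(\ref{eq:intro}).

\paragraph{Conditional event algebras.}
The product space algebra of Goodman and Nguyen~\cite{GN} and the finite algebras
of Flaminio, Godo and Hosni~\cite{FGH} contain the conditionals of the initial
events and their Boolean combinations. They are not designed to make
(\ref{eq:intro}) hold under arbitrary nesting.

\paragraph{Conditional logics.}
Van Fraassen~\cite{vF76} proved that (\ref{eq:intro}) is compatible with arbitrary
nesting in a weak conditional logic. Bacon~\cite{Bacon} gave countably additive
models made of transfinite sequences of worlds. His models also let the
conditional vary with the evidence, a subject not considered here. The logics of
these two works do not contain the independence axioms of DBL or \wDBL.

\paragraph{Deterministic Bayesian Logic.}
In~\cite{DBL}, $B$ is called logically independent of $A$ when $(B|A)=B$. The
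logic DBL requires this relation to be symmetric. The logic \wDBL{} only requires
it to be unchanged when $A$ is negated. The main theorem of~\cite{DBL} states that
a probability on the classical propositions in finitely many atoms extends to
\wDBL, and then to DBL. The statement is repeated for a modal variant
in~\cite{DmBL}.

The closest earlier result is~\cite[Theorem~1]{Ext}. It extends an arbitrary
Boolean algebra, with its finitely additive probabilities, to a model of the weak
axioms. Two questions remain after it. The first is the extension of measurable
spaces, which~\cite{Ext} explicitly leaves open. The second concerns symmetry. It
is absent from the theorem of~\cite{Ext}, and the quotient used in~\cite{DBL} to
obtain it is not well defined (see section~\ref{sec:logic}).

\paragraph{Contribution.}
Both questions are answered here.
\begin{itemize}
\item Every measurable space extends to a $\sigma$-field that is a model of \wDBL{}
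and is generated by a model of DBL. Every countably additive probability has a
countably additive lift satisfying (\ref{eq:intro}) on the whole $\sigma$-field
(theorems~\ref{th:model} and~\ref{th:prob}). No topological hypothesis is needed.
The conditional probabilities given nonempty initial null events may be
prescribed.
\item A $\sigma$-complete model of DBL has at most four elements
(theorem~\ref{th:triv}). So the $\sigma$-field cannot itself be a model of DBL,
except in degenerate cases.
\item Logical independence between the initial events may be prescribed. For
arbitrary Boolean algebras and finitely additive probabilities, we give necessary
and sufficient conditions (theorem~\ref{th:boole}). In the countably additive
theorems, the prescribed relation is assumed locally finite.
\end{itemize}
Several ingredients are borrowed. Representing a conditional by the exchange of
two coordinates, which are drawn independently on the two sides of the condition,
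is the idea of~\cite{DBL}. Independent sampling for conditionals goes back
to~\cite{vF76}, and its continuation up to $\omega_1$ is used in~\cite{Bacon}. Our
extension step is a constrained form of the co-induced action of ergodic
theory~\cite{Gaboriau,Bowen}, and theorem~\ref{th:triv} uses the classical
ping-pong argument. The new point in the construction is that a newly created
finitary event is fixed by at most one of the exchanges. This allows symmetry to
be maintained at every step, with no quotient.

Section~\ref{sec:def} contains the definitions. Section~\ref{sec:theorems} derives
their algebraic consequences, including the triviality theorem. The model is built
in section~\ref{sec:models}, and probabilities are lifted to it in
section~\ref{sec:prob}. The longer proofs are in the appendices. We work in ZFC.

\section{Definitions}\label{sec:def}

\subsection{Conditional models}

Boolean algebras are written with $\cup,\cap,\cp,\emptyset,\Omega$, and satisfy
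$\emptyset\ne\Omega$. The elements $\emptyset$ and $\Omega$ are called
\emph{trivial}. Inclusion $\subset$ allows equality.

Following~\cite{DBL}, consider a Boolean algebra $\bB$ and a map
$f:\bB\times\bB\to\bB$, where $f(B,A)$ stands for $(B|A)$. The axioms are:
\begin{description}
\item[$\beta1$.] If $\emptyset\ne A\subset B$, then $f(B,A)=\Omega$.
\item[$\beta2$.] $f(B\cup C,A)\subset f(B,A)\cup f(C,A)$.
\item[$\beta3$.] $A\cap f(B,A)\subset B$.
\item[$\beta4$.] $f(\cp B,A)=\cp f(B,A)$.
\item[$\beta5$.] If $f(B,A)=B$, then $f(A,B)=A$.
\item[$\beta5w$.] If $f(B,A)=B$, then $f(B,\cp A)=B$.
\end{description}
A \emph{model of DBL} satisfies $\beta1$--$\beta4$ and $\beta5$. A \emph{model of
\wDBL} satisfies $\beta1$--$\beta4$ and $\beta5w$. The element $B$ is
\emph{logically independent} of $A$ if $f(B,A)=B$.

Formulas are built from atoms with $\neg$, $\to$ and $(\cdot|\cdot)$. An assignment
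of elements of a model to the atoms extends to a valuation $H$ of all formulas, with
$H((\psi|\phi))=f(H(\psi),H(\phi))$. We need only one fact about the deduction
system, its soundness~\cite[section~4.1]{DBL}: if $\phi$ is a theorem of DBL
(respectively \wDBL), then $H(\phi)=\Omega$ for every valuation in every model of
DBL (respectively \wDBL).

\subsection{Probabilities}

A \emph{probability} is real valued and finitely additive. Countable additivity is
always mentioned explicitly. A probability is \emph{strictly positive} on a
subalgebra if it vanishes there only at $\emptyset$. A probability $P$ on a model
is \emph{Bayesian} if
\[
P(A)\,P\bigl(f(B,A)\bigr)=P(A\cap B)\qquad\text{for all }A,B .
\]
In that case $P(A\cap B)=P(A)P(B)$ whenever $B$ is logically independent of $A$.

\subsection{Independence relations}

An \emph{independence relation} on a Boolean algebra $\cA$ is a binary relation
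$\ind$ such that:
\begin{description}
\item[i1.] $\ind$ is symmetric.
\item[i2.] For each $A$, the set $I(A)=\{B: B\ind A\}$ is a subalgebra of $\cA$.
\item[i3.] If $B\ind A$, $A\ne\emptyset$ and $B\ne\emptyset$, then
$A\cap B\ne\emptyset$.
\end{description}
By i1 and i2, $I(A)=I(\cp A)$, and $I(A)=\cA$ for trivial $A$. The relation is
\emph{locally finite} if $I(A)$ is finite for every nontrivial $A$. A probability
$\pi$ \emph{respects} $\ind$ if $B\ind A$ implies $\pi(A\cap B)=\pi(A)\pi(B)$.

The \emph{minimal} relation holds only when $A$ or $B$ is trivial. It is locally
finite, and every probability respects it. This is the relation to use when no
independence is to be prescribed.

\section{Logical theorems and comparison}\label{sec:theorems}

\subsection{Conditionals and involutions}

The next two propositions are elementary and are proved in
appendix~\ref{app:logic}. Parts (a) and (b) of the first are algebraic forms of
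theorems of~\cite{DBL}.

\begin{proposition}\label{pr:basic}
Every model of DBL is a model of \wDBL. In a model of \wDBL:
\begin{enumerate}
\item[(a)] $f(\cdot,A)$ is a Boolean endomorphism, and it is the identity for
trivial $A$. For $A\ne\emptyset$, $f(B,A)$ depends only on $A$ and $A\cap B$.
\item[(b)] $A\cap f(B,A)=A\cap B$, and $f(B,A)$ is logically independent of $A$
and of $\cp A$.
\item[(c)] For nontrivial $A$, the map
$T_AB=\bigl(A\cap f(B,\cp A)\bigr)\cup\bigl(\cp A\cap f(B,A)\bigr)$
is an involutive Boolean automorphism with $T_AA=\cp A$. Moreover $T_AB=B$ if and
only if $f(B,A)=B$.
\end{enumerate}
\end{proposition}

A \emph{cut} of a set $\Omega$ is an unordered pair $s=\{A,\cp A\}$ of nonempty
complementary subsets. A \emph{swap} for $s$ is an involution $T_s$ of $\Omega$
that exchanges $A$ and $\cp A$. We also write $T_s=T_A=T_{\cp A}$. A swap
\emph{fixes} a set $B$ if it maps $B$ onto itself.

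\begin{proposition}\label{pr:swap}
Let $\cF$ be a field of subsets of $\Omega$. Suppose that every cut contained in
$\cF$ is given a swap that maps $\cF$ to itself. Put $f(B,A)=B$ for trivial $A$, and
\begin{equation}\label{eq:f}
f(B,A)=(A\cap B)\cup T_A(A\cap B)
\end{equation}
otherwise. Then $(\cF,f)$ is a model of \wDBL, and $f(\cdot,A)$ commutes with the
unions that belong to $\cF$. For nontrivial $A$, $f(B,A)=B$ if and only if $T_A$
fixes $B$. Axiom $\beta5$ holds for every pair with a trivial member.
\end{proposition}

Interpretation: outside $A$, the conditional $(B|A)$ is evaluated at a partner
world inside $A$, and the partnership is mutual.

\subsection{A triviality theorem for symmetric independence}

\begin{theorem}\label{th:triv}
\begin{enumerate}
\item[(a)] A model of DBL whose Boolean algebra is $\sigma$-complete has at most
four elements.
\item[(b)] Let $P$ be a Bayesian probability on a $\sigma$-complete model of \wDBL,
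and suppose that there are three disjoint elements of positive probability. Then
$\beta5$ fails even when both of its equalities are read modulo $P$-null elements.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\approx$ denote equality in (a), and equality modulo null elements in (b). In
both cases it is a Boolean congruence. If the assertion is false, there is a
partition $A,B,C$ of $\Omega$ with no member $\approx\emptyset$, and
\begin{equation}\label{eq:sym}
f(E,F)\approx E\quad\text{implies}\quad f(F,E)\approx F
\end{equation}
for all $E,F$.

Put $Y=f(A,\cp C)$. By proposition~\ref{pr:basic}(b), $A\subset Y$,
$B\cap Y=\emptyset$ and $f(Y,C)=Y$. Let $\Gamma$ be the countable group generated
by the automorphisms $T_A$ and $T_B$, and put
\[
D=\sup_{g\in\Gamma}\,g(Y\cap C).
\]
Automorphisms preserve suprema, so $T_AD=T_BD=D$. Hence $f(D,A)=f(D,B)=D$.

We have $T_A(B\cup C)=A$ and $T_B(A\cup C)=B$. By induction on its length, a
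nonempty alternating product of $T_A$ and $T_B$ maps $C$ into $A$ or into $B$,
according to its leftmost factor. Therefore $D\cap C=Y\cap C$, and
$f(D,C)=f(Y,C)=Y$.

By (\ref{eq:sym}), $f(A,D)\approx A$ and $f(B,D)\approx B$. Since $f(\cdot,D)$ is
an endomorphism, $f(C,D)\approx C$. A second use of (\ref{eq:sym}) gives
$D\approx f(D,C)=Y$.

In (a), this means that $A\subset D$ and $B\cap D=\emptyset$. But then
$D=f(D,A)=\Omega$ by $\beta1$, a contradiction. In (b), it gives
$P(A)P(D)=P(A\cap D)=P(A)$ and $P(B)P(D)=P(B\cap D)=0$, again a contradiction.
\end{proof}

\subsection{Comparison with other limitations}

Unlike Lewis' theorem, theorem~\ref{th:triv}(a) involves no probability. Unlike the
logical triviality of~\cite[section~3.1]{DBL}, it does not assume the additional law
$((\eta|\psi)|\phi)\equiv(\eta|\phi\wedge\psi)$. The only thing added to DBL is the
existence of countable disjunctions. Van Fraassen~\cite{vF24} has also argued that
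algebras of conditional propositions should be expected to be incomplete.

The weak axioms already restrict the spaces that can be used. If a model of \wDBL{}
has a nontrivial atom $A$, then $\cp A=T_AA$ is an atom too, and the model has four
elements. A countably generated $\sigma$-field has atoms, so it cannot be a model if
it has more than four elements.

\section{Models}\label{sec:models}

\subsection{Partial models}

A \emph{partial model} $\bS=(\Omega,\cG,S,T)$ consists of a nonempty set $\Omega$, a
field $\cG$ of subsets of $\Omega$, a set $S$ of cuts contained in
$\cF=\sigma(\cG)$, and for each $s\in S$ a swap $T_s$ that maps $\cG$ to itself.
These swaps are then $\cF$-measurable. A set \emph{has a swap} if it belongs to a
cut in $S$.

The partial model is \emph{symmetric} if:
\begin{description}
\item[s1.] Whenever $A,B\in\cG$ have swaps, $T_A$ fixes $B$ if and only if $T_B$
fixes $A$.
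\item[s2.] A nontrivial $B\in\cG$ that has no swap is fixed by $T_s$ for at most one
$s\in S$.
\end{description}

A partial model $\bS'=(\Omega',\cG',S',T')$ \emph{extends} $\bS$ through a surjection
$p:\Omega'\to\Omega$ if $p^{-1}\cG\subset\cG'$ and, for each $s\in S$, we have
$p^{-1}s\in S'$ and $p\circ T'_{p^{-1}s}=T_s\circ p$. We then \emph{identify subsets
and cuts of $\Omega$ with their preimages}. The identification is injective, and it
preserves all set operations and the action of the swaps of $\bS$.

\subsection{The extension step}\label{sec:step}

\paragraph{Data.}
Let $\bS$ be a partial model. Choose a set $N$ of cuts contained in $\cF$, disjoint
from $S$. For each $t\in N$, choose a finite partition $\cD_t\subset\cG$ of $\Omega$
such that:
\begin{itemize}
\item every block of $\cD_t$ meets both members of $t$;
\item $\cD_t=\{\Omega\}$ if $t\not\subset\cG$.
\end{itemize}
The \emph{cells} of $t$ are the nonempty sets $A\cap D$ with $A\in t$ and
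$D\in\cD_t$. For $x\in A\cap D$, let $O_t(x)=\cp A\cap D$ be the opposite cell. The
relation $y\in O_t(x)$ is symmetric in $x$ and $y$.

\paragraph{Setting.}
Let $W$ be the group generated by the letters $r\in S\cup N$, subject only to
$r^2=1$. Its elements are the reduced words, those without two equal consecutive
letters. Let $\Omega'$ be the set of maps $\xi:W\to\Omega$ such that, for all
$g\in W$,
\begin{equation}\label{eq:config}
\xi(sg)=T_s\xi(g)\quad(s\in S),\qquad\qquad
\xi(tg)\in O_t(\xi(g))\quad(t\in N).
\end{equation}
Let $\cG'$ be the field generated by the sets $\{\xi:\xi(g)\in E\}$ with $g\in W$
and $E\in\cG$. Put
\[
p(\xi)=\xi(1),\qquad S'=S\cup N,\qquad (T'_r\xi)(g)=\xi(gr)\quad(r\in S').
\]

A new world thus consists of an old world, a partner for it across each new cut,
partners for those partners, and so on. The partition $\cD_t$ lists the old
information that must be shared across $t$.

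\begin{proposition}\label{pr:step}
\begin{enumerate}
\item[(a)] $\bS'=(\Omega',\cG',S',T')$ is a partial model that extends $\bS$
through $p$.
\item[(b)] For $t\in N$, a subset of $\Omega$ is fixed by $T'_t$ if and only if it
is a union of blocks of $\cD_t$.
\item[(c)] A subset of $\Omega$ that belongs to $\cG'$ belongs to $\cG$.
\item[(d)] A member of $\cG'$ that is fixed by the swaps of two distinct cuts of
$S'$ belongs to $\cG$.
\end{enumerate}
\end{proposition}

The proof is in appendix~\ref{app:step}.

\subsection{Iteration}\label{sec:iter}

Let $\cA$ be a field of subsets of a nonempty set $X$, with a locally finite
independence relation $\ind$. We define partial models
$\bS_\alpha=(\Omega_\alpha,\cG_\alpha,S_\alpha,T)$ for $\alpha\le\omega_1$, each
extending the earlier ones through compatible projections. We write
$\cF_\alpha=\sigma(\cG_\alpha)$.

\paragraph{Initialization.}
Take $\Omega_0=X$, $\cG_0=\cA$ and $S_0=\emptyset$.

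\paragraph{From $\alpha$ to $\alpha+1$.}
Apply the extension step with the following data. For finite $\alpha$, $N$ is the
set of all cuts contained in $\cG_\alpha$ and not in $S_\alpha$. For infinite
$\alpha$, it is the set of all cuts contained in $\cF_\alpha$ and not in $S_\alpha$.
For $t=\{A,\cp A\}\in N$:
\begin{itemize}
\item if $\alpha=0$, $\cD_t$ is the set of atoms of the finite algebra $I(A)$;
\item if $\alpha>0$, $A\in\cG_\alpha$, and $A$ is fixed by $T_s$ for some
$s\in S_\alpha$ with $s\subset\cG_\alpha$, then $\cD_t=s$;
\item otherwise $\cD_t=\{\Omega_\alpha\}$.
\end{itemize}
In the first case, the blocks meet $A$ and $\cp A$ by i3. In the second, they do so
because $T_s$ exchanges the two blocks and fixes the nonempty sets $A$ and $\cp A$.
The cut $s$ is unique by s2, which proposition~\ref{pr:sym} establishes along the
recursion.

\paragraph{Limit.}
For a limit ordinal $\lambda$, let $\Omega_\lambda$ be the inverse limit of the sets
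$\Omega_\alpha$, $\alpha<\lambda$. Its projections are onto. Indeed, a point can be
lifted through each successor step, and at an intermediate limit the lifts already
chosen form a point. Put $\cG_\lambda=\bigcup_{\alpha<\lambda}\cG_\alpha$ and
$S_\lambda=\bigcup_{\alpha<\lambda}S_\alpha$. The swap of $s\in S_\alpha$ acts on all
coordinates of index at least $\alpha$, and these determine the others. This defines
a partial model extending the earlier ones.

\begin{proposition}\label{pr:sym}
$\bS_\alpha$ is symmetric for $1\le\alpha\le\omega_1$. For nontrivial $A\in\cA$ and
any $B\in\cA$, $T_A$ fixes $B$ if and only if $B\ind A$.
\end{proposition}

\begin{proof}
The second assertion is proposition~\ref{pr:step}(b) for the first step. The first
is proved by induction.

Consider $\bS_{\alpha+1}$. By proposition~\ref{pr:step}(d), a nontrivial member of
$\cG_{\alpha+1}$ fixed by the swaps of two cuts lies in $\cG_\alpha$. It therefore
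has a swap in $\bS_{\alpha+1}$. This proves s2.

For s1, let $A,B\in\cG_{\alpha+1}$ have swaps, and let $s,t$ be their respective
cuts. Both sets come from $\Omega_\alpha$, so they belong to $\cG_\alpha$ by
proposition~\ref{pr:step}(c). If $\alpha=0$, the claim follows from i1. If
$\alpha>0$, there are three cases, up to exchanging $A$ and $B$.
\begin{itemize}
\item If $s,t\in S_\alpha$, use s1 for $\bS_\alpha$.
\item If $s\in S_\alpha$ and $t\in N$, then $T_s$ fixes $B$ exactly when $\cD_t=s$.
Since $\cD_t$ has at most two blocks, proposition~\ref{pr:step}(b) shows that this
holds exactly when $T_t$ fixes $A$.
\item If $s,t\in N$, then $\cD_t\ne s$ and $\cD_s\ne t$. So $T_t$ does not fix $A$,
and $T_s$ does not fix $B$.
\end{itemize}
At a limit $\lambda$, every nontrivial member of $\cG_\lambda$ has received a swap
before $\lambda$. Thus s2 is vacuous and s1 is inherited.
\end{proof}

\subsection{The resulting model}

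\begin{theorem}\label{th:model}
Let $\cA$ be a field of subsets of a nonempty set $X$, and let $\ind$ be a locally
finite independence relation on $\cA$. There are a measurable space $(\Omega,\cF)$,
a surjection $\Omega\to X$ by which subsets of $X$ are identified with their
preimages, fields
\[
\cA\subset\cE\subset\cG\subset\cF=\sigma(\cG),
\]
and a map $f:\cF\times\cF\to\cF$, such that:
\begin{enumerate}
\item[(a)] $(\cF,f)$ is a model of \wDBL, and each $f(\cdot,A)$ commutes with
countable unions.
\item[(b)] $\cE$ and $\cG$ are closed under $f$ and are models of DBL.
\item[(c)] For $A,B\in\cA$, $f(B,A)=B$ if and only if $B\ind A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Omega=\Omega_{\omega_1}$, $\cG=\cG_{\omega_1}$ and
$\cE=\bigcup_{n\text{ finite}}\cG_n$. A countable set of countable ordinals is
bounded below $\omega_1$. Hence $\bigcup_{\alpha<\omega_1}\cF_\alpha$ is a
$\sigma$-field, and it equals $\cF=\sigma(\cG)$. Every cut contained in $\cF$
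therefore has a swap, and proposition~\ref{pr:swap} gives $f$ and (a).

Each of $\cE$ and $\cG$ is the field of a limit partial model, in which all its
nontrivial members have swaps preserving it. By (\ref{eq:f}), both fields are closed
under $f$. Propositions~\ref{pr:swap} and~\ref{pr:sym} now give $\beta5$ on these
fields, and also (c).
\end{proof}

\paragraph{Remark.}
Local finiteness cannot simply be deleted. Let $X=[0,1)$, let $A$ be the set of its
rational points, and let $\mathcal I$ be the field generated by the intervals
$[a,b)$ with rational endpoints. On the field generated by $\mathcal I$ and $A$, add
to the minimal relation all pairs with one member in $\{A,\cp A\}$ and the other in
$\mathcal I$. This is an independence relation. By countable intersection, (a) and
(c) would give $f(\{0\},\cp A)=\{0\}$. But $f(\{0\},\cp A)=\emptyset$, since $\{0\}$
is disjoint from $\cp A$.

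\section{Extension of probability}\label{sec:prob}

\subsection{Countably additive extension}

\begin{theorem}\label{th:prob}
Let $(\Omega,\cF,f)$ be the model constructed for theorem~\ref{th:model}, from $\cA$
and a locally finite relation $\ind$. A countably additive probability $\pi$ on
$\sigma(\cA)$ extends to a countably additive Bayesian probability $P$ on $\cF$ if
and only if $\pi$ respects $\ind$. In that case $P$ can be chosen with both of the
following properties.
\begin{enumerate}
\item[(a)] If $\pi$ is strictly positive on $\cA$, then $P$ is strictly positive
on $\cE$.
\item[(b)] Suppose that, for any family of nonempty $\pi$-null sets $A\in\cA$,
countably additive probabilities $\pi_A$ on $\sigma(\cA)$ are given in advance, with
$\pi_A(A)=1$ and $\pi_A=\pi$ on $I(A)$. Then $P(f(B,A))=\pi_A(B)$ for these $A$ and
all $B\in\sigma(\cA)$.
\end{enumerate}
\end{theorem}

Necessity follows from theorem~\ref{th:model}(c). The construction of $P$ is in
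appendix~\ref{app:prob}.

Interpretation: take for $\cA$ any $\sigma$-field, and for $\ind$ the minimal
relation. One measurable space and one conditional operator then serve all countably
additive probabilities on $(X,\cA)$. This is the measurable version
of~\cite[Theorem~1]{Ext}. In addition, symmetry holds on the generating field $\cG$,
whose members approximate every measurable set in probability.

\subsection{Extension over DBL}\label{sec:logic}

\begin{corollary}
For any nonempty set $\Theta$ of atoms, every probability $\pi$ on the classical
formulas extends to a probability $\overline\pi$ on all formulas that is invariant
under equivalence in DBL and satisfies
$\overline\pi(\phi)\,\overline\pi((\psi|\phi))=\overline\pi(\phi\wedge\psi)$.
In particular, $\overline\pi(\phi\wedge\psi)=\overline\pi(\phi)\overline\pi(\psi)$
whenever DBL proves $(\psi|\phi)\leftrightarrow\psi$.
\end{corollary}

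\begin{proof}
Let $\cA$ be the cylinder field of $X=\{0,1\}^\Theta$, with the minimal relation. By
compactness, $\pi$ is countably additive on $\cA$, so it extends to $\sigma(\cA)$.
Take $P$ from theorem~\ref{th:prob}. Let $H$ be the valuation in $\cE$ that sends
each atom to its cylinder. By soundness, $\overline\pi=P\circ H$ has the stated
properties.
\end{proof}

For finite $\Theta$, this is the statement of~\cite[section~5.3]{DBL}. The argument
there identifies two formulas when all strictly positive multiplicative
probabilities over \wDBL{} agree on them, and transfers the connectives to the
classes. Suppose that such probabilities exist, as that argument requires, and that
the transfer is well defined. If $\phi$ is identified with $\psi$, then
$\phi\wedge\neg\psi$ and $\psi\wedge\neg\phi$ are identified with the contradiction.
Strict positivity forces $\phi$ and $\psi$ to be equivalent already in \wDBL. So the
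quotient could not create any new equivalence.

A new equivalence is needed, however. DBL proves
$(\theta_1|(\theta_2|\theta_1))\leftrightarrow\theta_1$, by the reduction rule
of~\cite{DBL}, and \wDBL{} does not. To see this, run section~\ref{sec:iter} with
all partitions trivial. The result is still a model of \wDBL. For
$\emptyset\ne B\subsetneq A\subsetneq X$ in $\cA$, the set $Y=f(B,A)$ is nontrivial.
By proposition~\ref{pr:step}(b), $T_Y$ does not fix $A$, so $f(A,Y)\ne A$. The
argument of~\cite{DBL} thus fails as soon as there are two atoms, although its
conclusion is true.

\subsection{Arbitrary independence relations}

For finitely additive probabilities, no finiteness hypothesis is needed.

\begin{theorem}\label{th:boole}
Let $\cA$ be a Boolean algebra and $\ind$ a binary relation on it. The following are
equivalent.
\begin{enumerate}
\item[(a)] $\ind$ is an independence relation.
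\item[(b)] $\cA$ is a Boolean subalgebra of a model of DBL whose logical
independence restricts to $\ind$.
\end{enumerate}
The model in (b) can be chosen so that a probability on $\cA$ has a Bayesian
extension to it if and only if it respects $\ind$.
\end{theorem}

\begin{proof}
Assume (b). Then i1 is $\beta5$, and i2 holds because the fixed points of an
endomorphism form a subalgebra. If $f(B,A)=B$, $A\ne\emptyset$ and
$A\cap B=\emptyset$, then $B=f(\emptyset,A)=\emptyset$. This is i3. Also, a
probability with a Bayesian extension must respect $\ind$.

Assume (a). Regard each finite subalgebra $j$ of $\cA$ as the power set of its atoms.
The restriction of $\ind$ to $j$ is a locally finite independence relation. Let
$\cE_j$ be the model of DBL given by theorem~\ref{th:model}. Choose an ultrafilter
$\mathcal U$ on the set of finite subalgebras that contains $\{j:A\in j\}$ for every
$A\in\cA$.

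By \L o\'s' theorem~\cite{CK}, an ultraproduct satisfies a first-order formula
exactly when almost all its factors do. Hence $\prod_j\cE_j/\mathcal U$ is a model of
DBL. Sending $A$ to the class of a family equal to $A$ for all $j\ni A$ embeds $\cA$
in it, and logical independence restricts to $\ind$.

If $\pi$ respects $\ind$, theorem~\ref{th:prob} extends its restriction to $j$ to a
Bayesian probability $P_j$ on $\cE_j$. Put $P([(E_j)_j])=\lim_{\mathcal U}P_j(E_j)$.
Ultralimits of bounded families preserve sums and products, so $P$ is a Bayesian
probability extending $\pi$.
\end{proof}

With the minimal relation, this gives~\cite[Theorem~1]{Ext} for real valued
probabilities, with the symmetry axiom added.

\subsection{Compatibility with Lewis' theorem}

The lifted probabilities are not closed under conditioning. Let $B\subset A$ be
initial events with $0<\pi(B)<\pi(A)<1$. Under $P(\cdot\,|\cp B)$, the event $A$ has
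positive probability and $B$ has probability zero. Yet $f(B,A)$ has positive
probability, because $P(f(B,A)\setminus B)=\pi(B)/\pi(A)-\pi(B)>0$. So
$P(\cdot\,|\cp B)$ is not Bayesian, and it differs from every Bayesian lift of
$\pi(\cdot\,|\cp B)$.

\section{Conclusion}

The extension theorem for Deterministic Bayesian Logic holds with symmetric
independence over every Boolean algebra. It holds with countable unions and countable
additivity over every measurable space, for the weak axioms. One construction gives
both, the symmetric model being a generating subfield of the measurable one.
Theorem~\ref{th:triv} shows that these two algebras must differ as soon as there are
three disjoint nonempty events.

We have not characterized the independence relations for which
theorems~\ref{th:model} and~\ref{th:prob} remain true. Local finiteness is
sufficient, and the remark after theorem~\ref{th:model} shows that i1--i3 alone are
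not.

\begin{thebibliography}{99}
\bibitem{Bacon} A.~Bacon, Stalnaker's thesis in context, \emph{Review of Symbolic
Logic} 8 (2015), 131--163.
\bibitem{Bowen} L.~Bowen, Orbit equivalence, coinduced actions and free products,
arXiv:0906.4573.
\bibitem{CK} C.~C.~Chang and H.~J.~Keisler, \emph{Model Theory}, 3rd ed.,
North-Holland, 1990.
\bibitem{DBL} F.~Dambreville, Deterministic Bayesian Logic, arXiv:cs/0411097.
\bibitem{DmBL} F.~Dambreville, Deterministic modal Bayesian Logic: derive the
Bayesian inference within the modal logic T, arXiv:math/0701801.
\bibitem{Ext} F.~Dambreville, Extension of Boolean algebra by a Bayesian operator;
application to the definition of a Deterministic Bayesian Logic, arXiv:1109.6402.
\bibitem{FGH} T.~Flaminio, L.~Godo and H.~Hosni, Boolean algebras of conditionals,
probability and logic, \emph{Artificial Intelligence} 286 (2020); arXiv:2006.04673.
\bibitem{Gaboriau} D.~Gaboriau, Examples of groups that are measure equivalent to the
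free group, arXiv:math/0503181.
\bibitem{GN} I.~R.~Goodman and H.~T.~Nguyen, Mathematical foundations of conditionals
and their probabilistic assignments, \emph{International Journal of Uncertainty,
Fuzziness and Knowledge-Based Systems} 3 (1995).
\bibitem{Kallenberg} O.~Kallenberg, \emph{Foundations of Modern Probability},
2nd ed., Springer, 2002.
\bibitem{Lewis} D.~Lewis, Probabilities of conditionals and conditional
probabilities, \emph{Philosophical Review} 85 (1976), 297--315.
\bibitem{vF76} B.~C.~van Fraassen, Probabilities of conditionals, in W.~Harper and
C.~Hooker (eds.), \emph{Foundations of Probability Theory, Statistical Inference, and
Statistical Theories of Science}, vol.~I, Reidel, 1976.
\bibitem{vF24} B.~C.~van Fraassen, Probabilities of conditionals: three easy pieces,
PhilSci-Archive preprint 24020, 2024.
\end{thebibliography}

\appendix

\section{Proof: conditionals and involutions}\label{app:logic}

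\paragraph{Proposition~\ref{pr:basic}.}
Assume $\beta4$ and $\beta5$. From $f(B,A)=B$ we get successively $f(A,B)=A$,
$f(\cp A,B)=\cp A$ and $f(B,\cp A)=B$. So $\beta5w$ holds.

Now take a model of \wDBL{} and $A\ne\emptyset$. If $A\cap B\subset C$, then
$\beta1$, $\beta2$ and $\beta4$ give
\[
\Omega=f(\cp B\cup C,A)\subset\cp f(B,A)\cup f(C,A),
\]
that is, $f(B,A)\subset f(C,A)$. Thus $f(\cdot,A)$ is monotone and depends only on
the trace of its argument on $A$. By $\beta2$ and $\beta4$, it is an endomorphism.

Applying $\beta3$ to $B$ and to $\cp B$ gives $A\cap f(B,A)=A\cap B$. In particular
$f(B,\Omega)=B$, and $f(B,\emptyset)=B$ follows by $\beta5w$. We also obtain
$f(f(B,A),A)=f(B,A)$, and then $f(f(B,A),\cp A)=f(B,A)$ by $\beta5w$. This proves (a)
and (b).

For nontrivial $A$, the map $T_A$ agrees with one endomorphism on $A$ and with another
on $\cp A$, so it is an endomorphism. We have $f(A,A)=\Omega$ and
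$f(A,\cp A)=\emptyset$, so $T_AA=\cp A$. By (a) and (b),
\[
f(T_AB,A)=f(f(B,\cp A),A)=f(B,\cp A),
\]
and likewise $f(T_AB,\cp A)=f(B,A)$. Hence
$T_AT_AB=(A\cap B)\cup(\cp A\cap B)=B$.

If $f(B,A)=B$, then $T_AB=B$ by $\beta5w$. If $T_AB=B$, then $f(B,A)$ agrees with $B$
on $\cp A$, and it always agrees with $B$ on $A$. \qed

\paragraph{Proposition~\ref{pr:swap}.}
For nontrivial $A$, $f(B,A)$ is the preimage of $B$ under the map $\Omega\to A$ that
is the identity on $A$ and equals $T_A$ on $\cp A$. This gives $\beta1$--$\beta4$ and
the commutation with unions. These properties are clear for trivial $A$.

By (\ref{eq:f}), $T_A$ fixes $f(B,A)$. Conversely, if $T_A$ fixes $B$, then
$T_A(A\cap B)=\cp A\cap B$, so $f(B,A)=B$. Since $T_A=T_{\cp A}$, axiom $\beta5w$
follows. Finally, if $A$ is trivial, then both $f(B,A)=B$ and $f(A,B)=A$ hold for
every $B$. \qed

\section{Proof: properties of the extension step}\label{app:step}

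The notation is that of section~\ref{sec:step}.

\subsection{Coordinates}\label{app:coord}

For a word $h=s_1\cdots s_k$ in the letters of $S$, put
$T_h=T_{s_1}\circ\cdots\circ T_{s_k}$. Let $V$ consist of the empty word $1$ and the
reduced words whose leftmost letter is in $N$. Every reduced word is uniquely a
concatenation $hu$, with $h$ a possibly empty word in $S$ and $u\in V$. Every
$v\in V\setminus\{1\}$ is therefore uniquely a concatenation
\[
v=t\,h\,u,\qquad t\in N,\quad h\text{ a word in }S,\quad u\in V .
\]
We call $u$ the \emph{parent} of $v$. A \emph{subtree} is a subset of $V$ that
contains $1$ and is closed under taking parents. A family $(x_v)$ of points of
$\Omega$ indexed by a subtree is \emph{admissible} if $x_v\in O_t(T_hx_u)$ for each of
its indices $v=thu$.

\begin{lemma}\label{le:coord}
Restriction to $V$ is a bijection from $\Omega'$ onto the admissible families on $V$.
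Every admissible family on a subtree is the restriction of a point of $\Omega'$.
\end{lemma}

\begin{proof}
The first condition in (\ref{eq:config}) says exactly that $\xi(hu)=T_h\xi(u)$ for all
$h$ and $u\in V$. The second is unchanged when $g$ and $tg$ are exchanged. It may
therefore be imposed only when $tg$ is the longer word, and it is then the
admissibility condition at $v=tg$. Since cells are nonempty, an admissible family on a
subtree extends to $V$ by recursion on word length.
\end{proof}

Let $B\in\cG'$. The maps $T_h$ preserve $\cG$. So there are a finite subtree $U$ and a
finite subfield $\cH\subset\cG$ such that:
\begin{itemize}
\item membership of $\xi$ in $B$ depends only on the atoms of $\cH$ containing the
points $\xi(v)$, $v\in U$;
\item $T_h^{-1}C\in\cH$ whenever $v=thu\in U$, $t\subset\cG$ and $C$ is a cell of $t$.
\end{itemize}
We call $(U,\cH)$ a \emph{support} of $B$. By the second condition, when $v=thu\in U$
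and $t\subset\cG$, the cell $O_t(T_hx)$ depends only on the atom of $\cH$ containing
$x$.

\subsection{Proof of proposition~\ref{pr:step}}

\paragraph{Part (a).}
The map $p$ is onto by lemma~\ref{le:coord}. Right multiplication in $W$ commutes with
left multiplication, so $T'_r$ is an involution of $\Omega'$. It permutes the
generators of $\cG'$. For $s\in S$ we have $p(T'_s\xi)=\xi(s)=T_sp(\xi)$. For $t\in N$
we have $p(T'_t\xi)=\xi(t)\in O_t(p(\xi))$, so $T'_t$ is a swap for $t$.

\paragraph{Part (b).}
By lemma~\ref{le:coord}, the pairs $(\xi(1),\xi(t))$ are exactly the pairs $(x,y)$ with
$y\in O_t(x)$. Write $t=\{A,\cp A\}$. Then $T'_t$ fixes $B\subset\Omega$ if and only if
$1_B(x)=1_B(y)$ for all $D\in\cD_t$, $x\in A\cap D$ and $y\in\cp A\cap D$. Both cells
are nonempty, so this means that $1_B$ is constant on each block.

\paragraph{Part (c).}
Let $B\subset\Omega$ with $p^{-1}B\in\cG'$, and let $(U,\cH)$ be a support of
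$p^{-1}B$. Take $x,y$ in the same atom of $\cH$. We construct admissible families
$(x_v)$ and $(y_v)$ on $U$, with $x_1=x$ and $y_1=y$, such that $x_v$ and $y_v$ always
lie in the same atom of $\cH$.

Let $v=thu$, and suppose that $x_u,y_u$ are chosen. If $O_t(T_hx_u)=O_t(T_hy_u)$, take
$x_v=y_v$ in that cell. Otherwise $t\not\subset\cG$, by the definition of a support.
Then $\cD_t=\{\Omega\}$, and the two cells are the two members of $t$. They do not
belong to $\cH$, so some atom of $\cH$ meets both. Choose $x_v$ and $y_v$ in that atom,
each in the required cell.

Extend the two families to points of $\Omega'$. These points are not separated by
$p^{-1}B$, so $x$ and $y$ are not separated by $B$. Thus $B$ is a union of atoms of
$\cH$, and $B\in\cG$.

\paragraph{Part (d).}
Let $B\in\cG'$ be fixed by $T'_q$ and $T'_r$, where $q\ne r$. Membership in $B$ is
determined by the coordinates in some finite set $K\subset W$. By invariance, it is
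also determined by the coordinates in $K(rq)^n$, and also by those in $K(qr)^n$.
Choose $n$ so that $2n$ exceeds the length of every word in $K$. Then all reduced words
in $K(rq)^n$ end with $q$, and all those in $K(qr)^n$ end with $r$.

Let $\xi,\eta\in\Omega'$ with $\xi(1)=\eta(1)$. Define $\chi(g)=\xi(g)$ if $g$ ends with
$q$, and $\chi(g)=\eta(g)$ otherwise. Each condition in (\ref{eq:config}) relates two
words that differ by one letter on the left. Either they have the same last letter, or
one of them is $1$, where $\xi$ and $\eta$ agree. Hence $\chi\in\Omega'$.

The point $\chi$ agrees with $\xi$ on $K(rq)^n$ and with $\eta$ on $K(qr)^n$. So
$\xi\in B$ if and only if $\eta\in B$. Thus $B$ is the preimage of a subset of
$\Omega$, and (c) applies. \qed

\section{Proof: extension of probability}\label{app:prob}

All probabilities in this appendix are countably additive. We use the theorem of
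\L omnicki and Ulam~\cite[chapter~6]{Kallenberg}: an arbitrary family of arbitrary
probability spaces has a product probability on the product $\sigma$-field.

A probability $P$ on the $\sigma$-field of a partial model is \emph{balanced} if
\begin{equation}\label{eq:bal}
P(\cp A)\,P(B)=P(A)\,P(T_AB)
\end{equation}
for every $A$ that has a swap and every measurable $B\subset A$.

\subsection{Construction for one step}

Use the notation of sections~\ref{sec:step} and~\ref{app:coord}. Let $P$ be balanced on
$\bS$, and assume that
\begin{equation}\label{eq:indep}
P(A\cap D)=P(A)P(D)\qquad\text{for all }t\in N,\ A\in t,\ D\in\cD_t .
\end{equation}
For each $t\in N$ and each cell $C$ of $t$, choose a probability $\mu_{t,C}$ on $\cF$
concentrated on $C$. If $P(C)>0$, take $\mu_{t,C}=P(\cdot\,|C)$. Otherwise the choice is
free, and a point mass will do.

Let $J$ be the set of pairs $(v,C)$, where $v\in V\setminus\{1\}$ and $C$ is a cell of
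the leftmost letter $t$ of $v$. Give $Z=\prod_{(v,C)\in J}C$ the product $\zeta$ of the
corresponding probabilities $\mu_{t,C}$. By lemma~\ref{le:coord}, for each
$(x,z)\in\Omega\times Z$ there is a unique $\xi=\Phi(x,z)\in\Omega'$ such that
$\xi(1)=x$ and
\begin{equation}\label{eq:rec}
\xi(v)=z\bigl(v,\,O_t(\xi(tv))\bigr)
\qquad\text{for each }v\in V\setminus\{1\}\text{ with leftmost letter }t .
\end{equation}
Here $tv$ is the word $v$ with its leftmost letter removed. Each cut has finitely many
cells, all measurable. By induction on word length, each coordinate of $\Phi$ is
measurable, so $\Phi$ is measurable.

Let $P'$ be the image of $P\otimes\zeta$ under $\Phi$. It extends $P$, because
$p(\Phi(x,z))=x$.

\subsection{Lemmas}

\begin{lemma}\label{le:bal}
$P'$ is balanced on $\bS'$. Moreover, for $A\in t\in N$ and $B\in\cF$,
\begin{equation}\label{eq:value}
P'\bigl((A\cap B)\cup T'_t(A\cap B)\bigr)=\sum_{D\in\cD_t}P(D)\,\mu_{t,A\cap D}(B).
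\end{equation}
\end{lemma}

\begin{proof}
\emph{An old cut $s=\{A,\cp A\}\in S$.}
Right multiplication by $s$ permutes $V\setminus\{1\}$ and preserves leftmost letters.
So the map $z\mapsto z^s$, where $z^s(v,C)=z(vs,C)$, preserves $\zeta$. Writing
(\ref{eq:rec}) at $vs$ shows that
\[
T'_s\Phi(x,z)=\Phi(T_sx,z^s).
\]
Let $B\subset p^{-1}A$ be measurable, and put $k(x)=\zeta\{z:\Phi(x,z)\in B\}$. The
identity above gives $\zeta\{z:\Phi(x,z)\in T'_sB\}=k(T_sx)$. By Fubini's theorem,
\[
P'(B)=\int_Ak\,dP,\qquad P'(T'_sB)=\int_{\cp A}k\circ T_s\,dP .
\]
Equation (\ref{eq:bal}) for $P$ extends from indicators to bounded measurable
functions. It yields $P(\cp A)\int_Ak\,dP=P(A)\int_{\cp A}k\circ T_s\,dP$, which is
(\ref{eq:bal}) for $P'$.

\emph{A new cut $t=\{A,\cp A\}\in N$.}
Let $(Z^\circ,\zeta^\circ)$ be the product of the factors of $Z$ with $v\ne t$. For
$y\in O_t(x)$ and $z\in Z^\circ$, let $\Psi(x,y,z)$ be the point $\xi\in\Omega'$ with
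$\xi(1)=x$ and $\xi(t)=y$ that satisfies (\ref{eq:rec}) on $V\setminus\{1,t\}$. Like
$\Phi$, the map $\Psi$ is measurable.

Right multiplication by $t$ permutes $V\setminus\{1,t\}$ and preserves leftmost letters
there. So $z^t(v,C)=z(vt,C)$ defines a map preserving $\zeta^\circ$, and
\begin{equation}\label{eq:flip}
T'_t\Psi(x,y,z)=\Psi(y,x,z^t).
\end{equation}
Define
\[
M_A=\sum_{D\in\cD_t}P(D)\;\mu_{t,A\cap D}\otimes\mu_{t,\cp A\cap D},
\]
and define $M_{\cp A}$ in the same way. These two probabilities are exchanged by
$(x,y)\mapsto(y,x)$. Let $R_A$ and $R_{\cp A}$ be the images under $\Psi$ of
$M_A\otimes\zeta^\circ$ and $M_{\cp A}\otimes\zeta^\circ$. They are concentrated on $A$
and $\cp A$ respectively, and $T'_t$ exchanges them by (\ref{eq:flip}).

Under $P\otimes\zeta$, the pair $\bigl(x,z(t,O_t(x))\bigr)$ is independent of the
coordinates in $Z^\circ$. By (\ref{eq:indep}), its law is $P(A)M_A+P(\cp A)M_{\cp A}$.
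Consequently
\[
P'=P(A)R_A+P(\cp A)R_{\cp A}.
\]
For measurable $E\subset p^{-1}A$, it follows that
\[
P'(E)=P(A)R_A(E),\qquad P'(T'_tE)=P(\cp A)R_A(E).
\]
These equalities imply (\ref{eq:bal}). Their sum, for $E=p^{-1}(A\cap B)$, is
(\ref{eq:value}).
\end{proof}

\begin{lemma}\label{le:pos}
If every cut of $N$ is contained in $\cG$ and $P$ is strictly positive on $\cG$, then
$P'$ is strictly positive on $\cG'$.
\end{lemma}

\begin{proof}
Let $\xi\in B\in\cG'$, and let $(U,\cH)$ be a support of $B$. For $v\in U$, let $H_v$ be
the atom of $\cH$ containing $\xi(v)$. For $v=thu\in U$, put $C_v=O_t(T_h\xi(u))$. The
set $H_v\cap C_v$ belongs to $\cG$ and contains $\xi(v)$.

Suppose that $x\in H_1$ and that $z(v,C_v)\in H_v$ for all $v\in U\setminus\{1\}$. By
induction along $U$, the cell selected at $v$ in (\ref{eq:rec}) is $C_v$, and
$\Phi(x,z)(v)\in H_v$. Hence $\Phi(x,z)\in B$, and
\[
P'(B)\ \ge\ P(H_1)\prod_{v\in U\setminus\{1\}}\frac{P(H_v\cap C_v)}{P(C_v)}\ >\ 0 .
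\qedhere
\]
\end{proof}

\subsection{Conclusion of the proof of theorem~\ref{th:prob}}

Let $\pi$ respect $\ind$. Write $Z_\alpha$ and $\Phi_\alpha$ for the space $Z$ and the
map $\Phi$ of the step from $\alpha$ to $\alpha+1$. Neither depends on a probability.
Define maps
\[
\Lambda_\alpha:\ X\times\prod_{\gamma<\alpha}Z_\gamma\longrightarrow\Omega_\alpha
\qquad(\alpha\le\omega_1)
\]
by $\Lambda_0=\mathrm{id}$ and $\Lambda_{\alpha+1}(y,z)=\Phi_\alpha(\Lambda_\alpha(y),z)$.
At a limit, take the compatible family of earlier values. These maps commute with the
projections. They are measurable, since at a limit the $\sigma$-field is generated by
the earlier ones.

We choose probabilities $\zeta_\alpha$ on $Z_\alpha$ recursively, and let $P_\alpha$ be
the image of $\pi\otimes\bigotimes_{\gamma<\alpha}\zeta_\gamma$ under $\Lambda_\alpha$.
Each $P_\alpha$ is countably additive and extends the earlier ones. We show along the
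recursion that it is balanced. For $P_0=\pi$ there is nothing to prove.

\paragraph{From $\alpha$ to $\alpha+1$.}
We first check (\ref{eq:indep}) for $P_\alpha$. For $\alpha=0$, it holds because $\pi$
respects $\ind$. For $\alpha>0$, only the case $\cD_t=s=\{D,\cp D\}\in S_\alpha$ needs
attention. There $T_s$ fixes $A\in t$, so $T_s(A\cap D)=A\cap\cp D$. By balance,
\[
P_\alpha(\cp D)\,P_\alpha(A\cap D)=P_\alpha(D)\,P_\alpha(A\cap\cp D).
\]
Adding $P_\alpha(D)P_\alpha(A\cap D)$ to both sides gives (\ref{eq:indep}).

Now let $\zeta_\alpha$ be the probability $\zeta$ built from $P_\alpha$. Then
$P_{\alpha+1}=(P_\alpha)'$, which is balanced by lemma~\ref{le:bal}.

\paragraph{Limit.}
Let $A$ have a swap in $\bS_\lambda$. The two finite measures
\[
B\mapsto P_\lambda(\cp A)\,P_\lambda(A\cap B),\qquad
B\mapsto P_\lambda(A)\,P_\lambda\bigl(T_A(A\cap B)\bigr)
\]
agree on the field $\cG_\lambda$, by the induction hypothesis. So they agree on
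$\cF_\lambda$, and $P_\lambda$ is balanced.

\paragraph{The probability $P=P_{\omega_1}$.}
For nontrivial $A\in\cF$ and any $B\in\cF$, equations (\ref{eq:f}) and (\ref{eq:bal})
give
\[
P(A)\,P\bigl(f(B,A)\bigr)=P(A)P(A\cap B)+P(\cp A)P(A\cap B)=P(A\cap B).
\]
The identity is immediate for trivial $A$. So $P$ is Bayesian.

Property (a) follows from lemma~\ref{le:pos}, which applies at every finite step.

For (b), let $A$ be one of the given null sets and let $t=\{A,\cp A\}$. The cells
$A\cap D$ are null, so their probabilities $\mu_{t,A\cap D}$ can be chosen freely at the
first step. Take $\mu_{t,A\cap D}=\pi_A(\cdot\,|D)$ for each atom $D$ of $I(A)$ with
$\pi_A(D)=\pi(D)>0$. Then (\ref{eq:value}) gives
\[
P\bigl(f(B,A)\bigr)=\sum_{D\in\cD_t}\pi_A(B\cap D)=\pi_A(B)
\]
for all $B\in\sigma(\cA)$. \qed

\end{document}
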